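# THE SLACK CHOOSES THE TAIL: DIFFUSION EM FROM CENSORED DATA MINIMISES FISHER INFORMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A diffusion model trained by EM on right-censored times can generate follow-up that the study never ran. The data say nothing about that range, and with an exact E-step every continuation is a fixed point. We determine the continuation chosen by the practical E-step, a truncated Gaussian centred on the Tweedie estimate. At the population level and small noise variance $s$, fixed points with bounded score exist. All of them lie within $O(s^{1/3})$ of one law, the law of least Fisher information compatible with the data. This law is correct during follow-up and Pareto afterwards, with index equal to the terminal hazard times the length of follow-up. The rate $s^{1/3}$ is sharp, and its constant is a ratio of Airy functions. The mechanism exists in every dimension. Where no data constrain it, one round of denoising and refitting raises the entropy by at least the proposal's slack, and repeated rounds follow the quantum drift-diffusion equation, the gradient flow of Fisher information.

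## 1 INTRODUCTION

A right-censored record shows $\min(T^\star,C)$ and which of the two times came first. Anonymous (2026) fit both latent times with a diffusion, FATUM, and use it to resample a cohort under longer follow-up. Their E-step replaces the denoising posterior by a truncated Gaussian. They bound the resulting slack for a given network, and note that it displaces the fixed point of training from the maximum-likelihood estimate. They leave open where it lands.

That question decides what a synthetic extension contains. The likelihood is flat beyond the last possible censoring time, and the model there is trained only on its own imputations. Nothing opposes the slack in those directions, however small it is. We show that it selects one law from the infinitely many that fit the data.

**Contributions.** ***A selection theorem for the training loop.*** We construct fixed points, prove their consistency during follow-up, and identify them beyond it, with a sharp rate (Theorem 1).

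***The content of a planned extension.*** The extrapolation is a power law fixed by the terminal hazard. In ordinary designs its mean is infinite (Corollary 1).

***The slack as a law of motion.*** The unconstrained loop obeys an entropy inequality at every noise level, and its small-noise limits solve the Derrida–Lebowitz–Speer–Spohn (DLSS) equation (Theorems 2 and 3).

## 2 BACKGROUND

Write $\varphi_t$ for the $\mathcal N(0,t\,\mathrm{Id})$ density. If $Z\sim p$ and $Y=Z+\sqrt s\,\xi$ with $\xi$ standard normal, denoising score matching returns $g=\nabla\log q$ for $q=\varphi_s*p$. Tweedie's formula gives $\mathbb E[Z\mid Y]=Y+sg(Y)$. We use
$$\operatorname{Ent}(p)=-\int p\log p,\qquad I(p)=\int p\,|\nabla\log p|^2,\qquad I_2(p)=\int p\,|\nabla^2\log p|^2 .$$

### 2.1 RELATED WORK

*Diffusion EM* learns a prior from corrupted data using Gaussian approximations of the denoising posterior (Rozet et al., 2024; Bai et al., 2024). Hosseintabar et al. (2025) avoid that approximation and prove convergence of the observed law, and of the latent law under identifiability. Those guarantees leave the latent law undetermined when identifiability fails, as it does under finite follow-up. *Recursive training* with an early-stopped sampler is analysed by Khelifa et al. (2026), without censoring.

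*Smoothed EM* adds a smoothing step on purpose and is related to penalised likelihood (Silverman et al., 1990; Nychka, 1990; Eggermont, 1999). The Fisher penalty is due to Good & Gaskins (1971). Least-informative interpolation, with its exponential tails, is due to Huber (1974). What is new here is that an algorithm with no such penalty selects that law.

*The DLSS equation* (Derrida et al., 1991) is the Wasserstein gradient flow of $I/2$ (Gianazza et al., 2009). Our compactness argument follows that paper and Jüngel & Matthes (2008). Matthes et al. (2023) give a convergent lattice scheme, and Fischer (2013) and Matthes et al. (2026) treat uniqueness and contraction.

## 3 METHOD

### 3.1 THE TRAINING LOOP AT THE POPULATION LEVEL

Fix a covariate value and take the event channel of a channel-factorised model, with exact score matching. The forward drift of FATUM cancels within a sweep, so we omit it. Choose the unit of time so that follow-up ends at time $1$.

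Let $f,S,h=f/S$ be the density, survival function and hazard of $Z=\log T^\star$. Let $G(z)=\mathbb P(\log C>z)$, with $\log C\in[a_0,0]$. Event and censored records have sub-densities
$$f_1=fG,\qquad f_0=-G'S .$$
Given a score $g$, the sweep $K_a^g$ for a record censored at $a$ is
$$z\ \longmapsto\ Y=z+\sqrt s\,\xi\ \longmapsto\ Z'\sim\mathcal N\big(Y+sg(Y),\,s\big)\big|_{[a,\infty)}. \tag{1}$$

**Definition 1** (Fixed point)**.** A density $p$ is a *fixed point* if
$$p=f_1+\int\nu_a\,f_0(a)\,da, \tag{2}$$
where each probability law $\nu_a$ is invariant for $K_a^g$, and $g$ is the score of $q=\varphi_s*p$.

This covers chains run to stationarity and chains that persist between M-steps with one sweep each. We write $S_q$ and $h_q$ for the survival function and hazard of $q$.

Every density equal to $f$ on $(-\infty,0]$ produces the same records. With the exact posterior in (1), every such density also solves (2), which becomes the self-consistency equation of Efron (1967). Exactly one of them has least Fisher information:
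$$p^\star(z)=f(z)\quad(z\le0),\qquad p^\star(z)=f(0)\,e^{-h(0)z}\quad(z>0). \tag{3}$$
Indeed $f(0)^2=(\int_0^\infty p')^2\le S(0)\int_0^\infty p'^2/p$, with equality only for (3).

### 3.2 AN EXACT IDENTITY FOR ONE SWEEP

Without truncation, the noised variable moves by one Langevin step. We interpolate that step as in Vempala & Wibisono (2019).

**Lemma 1.** *Let $q>0$ be a density on $\mathbb R^d$ with locally Lipschitz score $g$, and let $qg$ and $q\nabla g$ be integrable. Let $Y\sim q$ and $Y_t=Y+tg(Y)+\sqrt2\,W_t$, with $W$ an independent Brownian motion. For $\psi\in C_b^3$,*
$$\mathbb E\psi(Y_s)-\mathbb E\psi(Y)=-\int_0^s t\,\mathbb E\big[\nabla g(Y):\nabla^2\psi(Y_t)\big]\,dt. \tag{4}$$

Proof in Appendix B.1.

**Takeaway.** Drift and noise cancel exactly at order $s$. The remainder has order $s^2$ and is driven by the curvature of $\log q$.

## 4 RESULTS

### 4.1 THE SELECTED LAW

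**Theorem 1** (Selection by Fisher information)**.** *Assume (A0)–(A2) of Appendix A.*

(i) (Existence.) *There is $B_0$ such that for all small $s$ a fixed point with $\sup|g|\le B_0$ exists.*

(ii) (Selection.) *For every $B$ there are $C,c>0$ such that, for all small $s$, every fixed point with $\sup|g|\le B$ satisfies*
$$\|p-p^\star\|_{L^1}+\sup_{z\ge a_0}\big|h_q(z)-h(z\wedge0)\big|\le Cs^{1/3}.$$
*Moreover $|g(z)+\theta_s|\le Ce^{-cz/\sqrt s}$ for $z\ge0$, for a constant $\theta_s=h(0)+O(s^{1/3})$.*

(iii) (Sharpness.) *If $G(z)=G_1|z|+o(|z|)$ as $z\uparrow0$, then uniformly over these fixed points*
$$\theta_s=h(0)-\frac{\operatorname{Ai}(0)}{|\operatorname{Ai}'(0)|}\,h'(0)\Big(\frac{s}{2G_1}\Big)^{1/3}+o(s^{1/3}).$$

Proof in Appendices B.2–B.7. The proof reduces the continuum of coupled chains to one equation for the fitted hazard. To leading order it is $\frac s2S_q\,h_q''=GS\,(h_q-h)$. The data dominate during follow-up, the slack dominates afterwards, and the two balance in a layer of width $s^{1/3}$.

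### 4.2 WHAT A PLANNED EXTENSION CONTAINS

**Corollary 1.** *In the original units, let follow-up end at $\tau$, let $\lambda_T$ be the hazard of $T^\star$, and put $\theta=\tau\lambda_T(\tau)$. Under the fixed points of Theorem 1(ii), uniformly in $t\ge\tau$,*
$$\mathbb P_{\rm fit}(T>t)=\mathbb P(T^\star>\tau)\,(t/\tau)^{-\theta}+O(s^{1/3}).$$
*For $b>0$, the fitted moment $\mathbb E\,T^b$ is finite exactly when $b<\theta_s$. If $\theta<1$ and $s$ is small, the fitted law is at infinite $W_1$ distance from every law with finite mean.*

*Proof.* The first claim is (3) together with Theorem 1(ii). That theorem also gives $q(z)\asymp e^{-\theta_sz}$ as $z\to\infty$. Finally, $\int e^{bz}q=e^{sb^2/2}\int e^{bz}p$. □

For exponential lifetimes, $\theta<1$ whenever more than $1/e\approx37\%$ of subjects outlive the study. If half do and follow-up is quadrupled, true survival is $6\%$ while the selected law reports $19\%$.

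### 4.3 THE MECHANISM, IN EVERY DIMENSION

Far past the end of follow-up there are no records and the truncation is inactive. One sweep and one refit then act as
$$\mathsf T_sp=\operatorname{law}\big(Y+sg(Y)+\sqrt s\,\xi'\big),\qquad Y\sim q=\varphi_s*p,\quad g=\nabla\log q .$$
In this subsection $p$ is any density on $\mathbb R^d$ with finite entropy and second moment. Define the slack
$$D_s(p)=\mathbb E\,\mathrm{KL}\big(\operatorname{law}(Z\mid Y)\,\big\|\,\mathcal N(Y+sg(Y),s\,\mathrm{Id})\big).$$
This is the mean untruncated slack of Anonymous (2026), with the arguments of the divergence reversed.

**Theorem 2** (The slack is converted into entropy)**.** *For every $s>0$,*
$$\operatorname{Ent}(\mathsf T_sp)-\operatorname{Ent}(p)\ \ge\ D_s(p)\ =\ \frac12\int_0^st\,I_2(\varphi_t*p)\,dt\ \ge\ c_d\,s^2I_2(q).$$
*If $d=1$, then also $I(\mathsf T_sp)\le I(p)$.*

**Theorem 3** (Quantum drift-diffusion)**.** *Let $u_s(t)=\varphi_s*\mathsf T_s^{\lfloor2t/s^2\rfloor}p$. Every sequence $s\to0$ has a subsequence along which $u_s\to u$ weakly at each time and in $L^1([0,T]\times\mathbb R^d)$ for every $T$. The limit is weakly continuous in time, with $u(0)=p$ and $\sqrt u\in L^2(0,T;H^2)$. It solves*
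$$\partial_tu=-\nabla^2:\big(u\nabla^2\log u\big)$$
*in distributions, where $u\nabla^2\log u$ means $2(\sqrt u\,\nabla^2\sqrt u-\nabla\sqrt u\otimes\nabla\sqrt u)$.*

Proofs in Appendix B.8.

**Takeaway.** Lowering the noise slows this flow but does not remove it. The flow acts over about $s^{-2}$ rounds, in the directions that the data leave free.

## 5 DISCUSSION AND CONCLUSION

The truncated-Gaussian E-step is consistent where the data identify the law. Elsewhere it supplies a prior of its own, a constant hazard in log-time, and a power calculation based on the extension inherits that prior. The heavy tail is also a candidate explanation for the Wasserstein loss reported by Anonymous (2026). We have not tested this on their networks.

The results have limits. Theorem 1 concerns population fixed points whose scores are bounded uniformly in $s$. It does not exclude others, and it does not prove that training converges to one. It does not cover finite samples, restarted short chains, a censoring atom at $\tau$, or the variance-corrected proposal. Theorems 2 and 3 need no bound on the score, but concern the unconstrained loop.

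## APPENDIX A ASSUMPTIONS

- **(A0)** *(Censoring at random.)* $T^\star$ and $C$ are independent at the covariate value considered.
- **(A1)** *(Staggered entry.)* $G$ is Lipschitz, equals $1$ on $(-\infty,a_0]$ and $0$ on $[0,\infty)$, and $G(z)\ge c\min(1,|z|)$ for $z<0$.
- **(A2)** *(Event law.)* $S(0)>0$. On $(-\infty,0]$, $f$ is positive and $C^2$, and $v=(\log f)'$ satisfies $|v'(z)|\le Ce^{\gamma z}$ for some $\gamma>0$.

Weibull, gamma, Gompertz and log-logistic lifetimes satisfy (A2). No regularity is assumed on $(0,\infty)$. Integrability forces $v(-\infty)>0$, so after decreasing $\gamma$ we also have $h(z)\le Ce^{\gamma z}$ for $z\le0$.

## APPENDIX B PROOFS

### B.1 LEMMA 1

Put $F(y)=\mathbb E[\nabla\psi(Y_t)\mid Y=y]$. Itô's formula gives $\frac d{dt}\mathbb E\psi(Y_t)=\mathbb E[g\cdot F(Y)+\Delta\psi(Y_t)]$. Integration by parts gives
$$\mathbb E[g\cdot F]=-\mathbb E\operatorname{div}F=-\mathbb E\big[\Delta\psi(Y_t)+t\nabla g(Y):\nabla^2\psi(Y_t)\big].$$
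Substitute and integrate over $t$. □

### B.2 NOTATION FOR THEOREM 1

Put $\varepsilon=\sqrt s$, $\bar\varepsilon=\varepsilon\log(1/\varepsilon)$ and $\delta=s^{1/3}$. Then $\bar\varepsilon=o(\delta)$ and $\varepsilon\sqrt\delta=\delta^2$. Throughout $s$ is small, and constants depend only on the data and on the stated bounds for $g$.

The records are unchanged if $f$ is replaced by $p^\star$, so we make that replacement. We extend $v$ to $(0,\infty)$ by the value $v(0)$. Then $f_1'=f_1v-f_0h$.

*Fluxes.* Write $\varphi=\varphi_s$, $A=s^{-1}\int_0^s\varphi_{2t}\,dt$, and $\Phi$ for the normal distribution function. Let $K^g$ be (1) without truncation, and let $P(y,\cdot)=\mathcal N(y+sg(y),2s)$. The flux of $u$ under a kernel $Q$ is
$$j(u,Q)(x)=\int u(z)\big[Q(z,(x,\infty))-\mathbf 1_{z>x}\big]dz .$$
Then $j(\varphi*u,P)=\varphi*j(u,K^g)$. Switching the drift on linearly gives
$$\frac{j(u,K^g)(x)}s=\int_0^1\!\!\int(\varphi*u)(y)\,g(y)\,\varphi\big(x-y-tsg(y)\big)\,dy\,dt-(A*u)'(x). \tag{5}$$

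*Kernels.* At frequency $k$ put $w=sk^2$, and define
$$\hat\kappa_0=\frac{w^2/2}{e^w-1-w},\qquad\hat\kappa_1=e^{w/2}\,\hat\kappa_0\,\frac{1-e^{-w}}w .$$
As a function of $\varepsilon k$, $\hat\kappa_0$ is positive on $\mathbb R$ and holomorphic in a strip around it, where it decays like $|w^2e^{-w}|$. Shifting the contour shows that $\hat\kappa_0$, $\hat\kappa_1$, $e^{w/2}\hat\kappa_0$ and $(1+w)\hat\kappa_0$ have kernels bounded by $C\varepsilon^{-1}e^{-3\eta|x|/\varepsilon}$, for an absolute $\eta\in(0,\frac14)$. Set
$$\omega_-(x)=e^{\gamma(x\wedge0)},\qquad\omega_+(x)=e^{-\eta(x\vee0)/\varepsilon},\qquad\omega=\omega_-\omega_+ .$$

Call an operator *local* if its kernel is dominated by some $\ell(x-y)$ with $\int\ell(x)e^{2\eta|x|/\varepsilon}dx\le C$. A local operator preserves bounds by any weight satisfying $W(y)\le CW(x)e^{2\eta|x-y|/\varepsilon}$. All weights below are of this kind.

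Both $\kappa_i$ have mass one. Hence
$$\kappa_i*u=u+(\pi_i*u)',\qquad\pi_i(x)=\int_{-\infty}^x\kappa_i-\mathbf 1_{x>0},$$
and convolution with $\pi_i/\varepsilon$ is local.

### B.3 THE IMPUTATION CHAINS

**Lemma 2.** *Let $|g|\le B$ and let $\nu$ be an invariant probability law of $K^g_a$. It has a positive continuous density on $[a,\infty)$, and $\beta=\nu(a)\le C$. For $z,z'\ge a$ and $x\in\mathbb R$,*
$$|\log\nu(z)-\log\nu(z')|\le C(\varepsilon+|z-z'|), \tag{6}$$
$$j(\nu,K^g)(x)/s=-\beta A(x-a)+O\big(\beta e^{-|x-a|/\varepsilon}\big), \tag{7}$$
$$\log\frac{\nu(z)}\beta=\int_a^zg+O\big(\bar\varepsilon+\varepsilon(z-a)\big). \tag{8}$$

*Proof. Step 1 (oscillation).* Rescale so that $a=0$, $s=1$ and $|g|\le b:=B\varepsilon$. The transition density is
$$k^g(z,z')=\int\varphi(y-z)\,\frac{\varphi(z'-y-g(y))}{\Phi(y+g(y))}\,dy .$$
The kernel $k^0$ is symmetric, and $k^0\ge\varphi_2(z-z')$. Adding the drift multiplies the integrand by $e^{O(b(1+|z'-y|))}$. For $y\ge0$ we have $\Phi(y)\ge\frac12$. For $y<0$ the integrand of $k^0$ is at most $C(1+|y|)e^{-(y^2+z^2+z'^2)/2}$. Hence
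$$k^0\le Ce^{-|z-z'|},\qquad|k^g-k^0|\le Cb\,e^{-|z-z'|}.$$
In particular $\nu$ is bounded, positive and continuous. Write $\Delta u=u(z')-u(z)$. For bounded $\psi$, invariance and symmetry give
$$\tfrac12\iint k^0\,\Delta\nu\,\Delta\psi=\iint\nu(z)\,(k^g-k^0)\,\Delta\psi. \tag{9}$$

Let $\bar\nu_i$ be the mean of $\nu$ on $J_i=[i,i+1)$, and let $d_i^2=\iint_{[i,i+2)^2}(\Delta\nu)^2$. Fix $n\ge0$ and put $\chi_i=e^{-\alpha|i-n|}$, with $\alpha$ small. Take
$$\psi=\chi_i(\nu-\bar\nu_i)+\sum_{l<i}\chi_l(\bar\nu_{l+1}-\bar\nu_l)\quad\text{on }J_i .$$
For $i\le i'$ and $D=d_i+\dots+d_{i'}$, the norms in $L^2(J_i\times J_{i'})$ satisfy
$$\|\Delta\nu\|\le CD,\qquad\|\Delta\psi-\chi_i\Delta\nu\|\le C\alpha(i'-i)e^{\alpha(i'-i)}\chi_iD .$$

Put $\mathcal D^2=\sum\chi_id_i^2$ and $\|u\|_\chi^2=\sum\chi_i\|u\|^2_{L^2(J_i)}$. The left side of (9) is at least $(c-C\alpha)\mathcal D^2$. The right side is at most $Cb\|\nu\|_\chi\mathcal D$. Fixing $\alpha$ gives $\mathcal D\le Cb\|\nu\|_\chi$.

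Telescoping from $n$ and applying Young's inequality with the sequence $e^{-\alpha|i|/2}$ gives $\|\nu-\bar\nu_n\|_\chi\le C\mathcal D$. For small $b$ we conclude that $\|\nu-\bar\nu_n\|_\chi\le Cb\bar\nu_n$. Insert this into $\nu(z')=\int\nu(z)k^g(z,z')\,dz$ and use $\int k^0(z,z')\,dz=1$. This gives $\nu=\bar\nu_n(1+O(b))$ on $[n,n+1]$. Chaining these intervals proves (6), and then $\int\nu=1$ gives $\beta\le C$ in the original units.

*Step 2 (boundary flux).* Return to the original units and put $m=y+sg(y)$. Since $j(\nu,K_a^g)=0$,
$$-j(\nu,K^g)(x)=\int\frac{(\varphi*\nu)(y)}{\Phi(\frac{m-a}\varepsilon)}\,\Phi\Big(\frac{m-x\vee a}\varepsilon\Big)\Phi\Big(\frac{x\wedge a-m}\varepsilon\Big)dy .$$
Replace the first factor by $\beta$, and $m$ by $y$ in the other two. By (6), this changes the integrand by a factor $e^{O(\varepsilon+|y-a|+|x-a|)}$. The new integrand is at most $\beta e^{-c((x-a)^2+(y-a)^2)/s}$. Its integral is $\beta\,\mathbb E(\sqrt{2s}\,\xi-|x-a|)_+=s\beta A(x-a)$. This proves (7).

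*Step 3 (profile).* Let $x\ge a+2\bar\varepsilon$. By (6) and (7), the left side of (5) with $u=\nu$ is $O(\varepsilon\nu(x))$. The double integral is $\nu(x)(\varphi*g(x)+O(\varepsilon))$, and $A*\nu(x)=\nu(x)(1+O(\varepsilon))$. So $(\log A*\nu)'=\varphi*g+O(\varepsilon)$. Integrate, and use (6) on $[a,a+2\bar\varepsilon]$. □

### B.4 THE FIXED-POINT EQUATION

Call a probability density $q$ *regular* if its score $g$ is Lipschitz, $|g|\le B$, $|g-v|\le B\omega_-$ on $(-\infty,0]$, and $q(0)\ge1/B$. Then $h_q\le B$, $q\asymp f$ on $(-\infty,0]$, and $(\log h_q)'=g+h_q$. No estimate below depends on the Lipschitz constant of $g$.

Put $\sigma=qg'$. Lemma 1 says that
$$j(q,P)=(H_g\sigma)',\qquad H_g\sigma(x)=\int_0^st\int\sigma(y)\,\varphi_{2t}\big(x-y-tg(y)\big)\,dy\,dt .$$
Let $U=\frac s2H_0^{-1}$, where $H_0$ is the same operator with zero drift. It is the Fourier multiplier given by
$$s\hat U=e^w\hat\kappa_0=w^2/2+(1+w)\hat\kappa_0. \tag{10}$$

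Given invariant laws $\nu_a$ of $K_a^g$, let $p[g]$ be the right side of (2). Define $\beta(a)=\nu_a(a)$ and
$$\mathcal R=U\,j\big(q-\varphi*p[g],\,P\big).$$

**Lemma 3.** *Let $q$ be regular. Then $q=\varphi*p[g]$ if and only if $\mathcal R=0$. There is a local operator $M$ such that*
$$\mathcal R=\tfrac s2(\sigma+\varepsilon M\sigma)'-\kappa_0*\big(f_1(g-v)\big)+\kappa_1*\big(f_0(\beta-h)\big)+O(\varepsilon q\omega). \tag{11}$$
*Suppose also that $|g'|\le C\omega/\varepsilon$ on $[0,\infty)$. Then $g=-\theta+O(\omega)$ and $h_q=\theta(1+O(\varepsilon))$ there, for some $\theta>0$, and $\mathcal R=0$ is equivalent to*
$$GS\Big(1-\frac h{h_q}\Big)=\frac\Sigma{h_q}+\int_x^\infty\frac{E-(g+h_q)\Sigma}{h_q}\,dz. \tag{12}$$
*Here $E=O(\bar\varepsilon q\omega)$ and*
$$\Sigma=\tfrac s2(\sigma+\varepsilon M\sigma)-\pi_0*\big(f_1(g-v)\big)+\pi_1*\big(f_0(h_q-h)\big).$$

*Proof. Step 1 (equivalence).* If $\mathcal R=0$, applying $H_0$ shows that $D=q-\varphi*p[g]$ has zero flux, so $DP=D$. The mass of $D$ is zero and $P$ has a positive density. Hence $\|DP\|_1<\|D\|_1$ unless $D=0$. The converse is immediate.

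*Step 2 (event records).* We have $\varphi*f_1=f_1+O(\varepsilon q\omega_+)$. Interpolating the drift between $v$ and $g$, as in (5), therefore gives
$$\big[j(f_1,K^g)-j(f_1,K^v)\big]/s=\varphi*\big(f_1(g-v)\big)+O(\varepsilon q\omega).$$
We claim that $j(f_1,K^v)/s=A*(f_0h)+O(\varepsilon q\omega)$. For $x\ge a_0-1$ this follows from (5), because $f_1'=f_1v-f_0h$ and $f_1v$ is Lipschitz and vanishes on $[0,\infty)$.

For $x<a_0-1$, the term $A*(f_0h)$ is itself $O(\varepsilon q\omega)$. Compare $f_1$ with $\tilde f(z)=f(x)e^{v(x)(z-x)}$. By (5), $\tilde f$ has zero flux under the constant drift $v(x)$. Assumption (A2) gives, for all $z$,
$$|f_1-\tilde f|(z)\le Cf(x)e^{\gamma x}(z-x)^2e^{C|z-x|},\qquad|v(z)-v(x)|\le Ce^{\gamma x}|z-x|e^{C|z-x|}.$$
Each difference contributes $O(\varepsilon^3f(x)e^{\gamma x})$ to the flux at $x$. This proves the claim.

Adding (7) over the censored records, we obtain
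$$j(p[g],K^g)/s=\varphi*\big(f_1(g-v)\big)-A*\big(f_0(\beta-h)\big)+O(\varepsilon q\omega). \tag{13}$$

*Step 3 (inversion).* The operator $u\mapsto sU(\varphi*u)$ has symbol $e^{w/2}\hat\kappa_0$ and is local. Applied to (13), it gives the last three terms of (11), with the opposite sign.

The kernel of $H_g-H_0$ is bounded by $C\int_0^st^{3/2}\varphi_{4t}\,dt$, and its fourth $x$-derivative by $C\int_0^st^{-1/2}\varphi_{4t}\,dt$. By (10), $UH_g=\frac s2(\mathrm{Id}+\varepsilon M)$ with $M$ local. This proves (11).

*Step 4 (hazards).* Under the extra hypothesis $g=-\theta+O(\omega)$ on $[0,\infty)$. Thus $q(x)=q(0)e^{-\theta x+O(\varepsilon)}$ there, which gives $\theta>0$ and the claim on $h_q$.

For $a\in[a_0,0]$ we have $1/h_q(a)=\int_a^\infty\exp(\int_a^zg)\,dz\asymp1/\theta$. If $\theta$ exceeds a large multiple of $\varepsilon$, then (8) gives $\beta/h_q=1+O(\bar\varepsilon+\varepsilon/\theta)$. Otherwise $\beta$ and $h_q$ are both $O(\varepsilon)$. In either case $\beta=h_q+O(\bar\varepsilon)$.

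Direct differentiation gives
$$f_1(g-v)-f_0(h_q-h)=h_q\big[GS(1-h/h_q)\big]'.$$
So (11) reads $\mathcal R=\Sigma'-h_q[GS(1-h/h_q)]'-E$, with $E=O(\bar\varepsilon q\omega)$. The right side of (12) minus its left side has derivative $\mathcal R/h_q$ and vanishes at $+\infty$. □

### B.5 THEOREM 1, PARTS (ii) AND (iii)

Take a fixed point with $|g|\le B$, and put $b=a_0-1$.

*Step 1 (regularity).* The identity
$$\mathbb E\big[e^{\pm(Z-y)/\varepsilon}\mid Y=y\big]=e^{1/2}q(y\pm\varepsilon)/q(y)$$
gives $\operatorname{Var}(Z\mid Y)\le Cs$. Hence $g'=s^{-2}\operatorname{Var}(Z\mid Y)-s^{-1}$ is bounded.

Since $p=f$ below $a_0$, the function $q-\varphi*f$ and its derivative are $O(e^{-(a_0-x)^2/4s})$ for $x\le b$. There (A2) gives $q=f(1+O(\varepsilon))$ and $g-v=O(\omega_-)$. So $q$ is regular, with a larger constant.

*Step 2 (the tail).* By (11), $s(\sigma+\varepsilon M\sigma)'=O(q\omega)$. Integrate from $+\infty$, and invert $\mathrm{Id}+\varepsilon M$ by its Neumann series, which applies because $\sigma$ is bounded. This gives
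$$s|\sigma(x)|\le C\,q(x\vee0)\,(G+\varepsilon)\,\omega_+ .$$
On $[0,\infty)$ this is the extra hypothesis of Lemma 3. So the tail statement holds with $\theta_s=\theta$, and (12) holds.

Put $\Delta=\sup_{[b,0]}|h_q-h|\le C$. On $[b,\infty)$ we now have
$$\Sigma=\tfrac s2qg'+O\big(\varepsilon(G+\varepsilon+\Delta)q\omega\big). \tag{14}$$

*Step 3 (the window).* Multiply (12) by $h_q(x)$. The ratios $h_q(x)/h_q(z)$ are bounded for $x,z\ge b$. Also
$$\int_x^\infty\frac{(g+h_q)qg'}{h_q}=\Big[\tfrac12S_qg^2+qg\Big]_x^\infty-\tfrac12\int_x^\infty qg^2=O(1).$$
Therefore, on $[b,0]$,
$$GS\,(h_q-h)=\tfrac s2\,qg'+O\big(\bar\varepsilon(|x|+\varepsilon)+\varepsilon\Delta\big). \tag{15}$$

Suppose $\Delta\ge\delta$. The function $h_q-h$ is uniformly Lipschitz. So on some interval $J\subset[b,0]$ of length $c\Delta$ it has constant sign and modulus at least $\Delta/2$. Put $m_J=\int_J|x|\,dx\ge c\Delta^2$.

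Integration by parts gives $\int_Jqg'=O(1)$. Integrating (15) over $J$ then yields $\Delta m_J\le C(s+\bar\varepsilon m_J)$. Since $\bar\varepsilon=o(\Delta)$, we get $\Delta^3\le Cs$. Thus $\Delta\le C\delta$ in all cases, and $\theta=h(0)+O(\delta)$.

Integrating the hazards gives $q/f=e^{O(\delta(1+x\vee0))}$ on $[b,\infty)$. With Step 1 this gives $\|q-p^\star\|_1\le C\delta$. Finally $\|p-q\|_1\le C\varepsilon$, by (6) and the bounded variation of $f_1$. This proves (ii).

*Step 4 (the layer).* On $[0,\infty)$ we have $\Sigma'=E$, so (14) gives $s|g'|\le C\varepsilon\delta\omega$. Hence $g(0)+\theta=O(\delta)$, and therefore $h_q'(0)=O(\delta)$.

Put $y_s(t)=(h_q(\delta t)-h(0))/\delta-h'(0)t$ for $t\le0$. Since $qg'=S_qh_q''+O(1)$, equation (15) becomes
$$y_s''=2G_1|t|\,y_s+o(1)$$
locally uniformly. We also have $y_s'(0)\to-h'(0)$ and $|y_s|\le C+C\delta t^2$.

Every limit point in $C^1_{\rm loc}$ is thus a bounded solution of Airy's equation. It is a multiple of $\operatorname{Ai}((2G_1)^{1/3}|t|)$, and the derivative at $0$ fixes the multiple. So
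$$y_s(0)\to\frac{h'(0)\operatorname{Ai}(0)}{(2G_1)^{1/3}\operatorname{Ai}'(0)} .$$
Since $\theta=h_q(0)+O(\varepsilon)$ and $\operatorname{Ai}'(0)<0$, this proves (iii). □

### B.6 THE LINEARISED EQUATION

Let $X$ be the Banach space of $C^{1,1}$ functions with finite norm
$$\|r\|=\max\big\{\sup|r|/\delta,\ \sup|r'|/\omega,\ \varepsilon\sup|r''|/\omega\big\}.$$
Let $\|F\|_*$ be the infimum of those $\mu$ for which $F=F_1+F_2$ with
$$|F_1|\le\mu\delta(G+\delta)\omega_+,\qquad|F_1'|\le\mu(G+\delta)\omega,\qquad|F_2|\le\mu\varepsilon\sqrt{G+\delta}\,\omega .$$

**Lemma 4.** *Let $Lr=\frac s2r''-G\,(\kappa_0*r)$. If $\|F\|_*<\infty$, then $Lr=F$ has a unique solution in $X$, and $\|r\|\le C\|F\|_*$.*

*Proof. Step 1 (barriers).* Let $L_0r=\frac s2r''-Gr$, and let $W=(G+\delta)^{-l/2}\omega_-^{\,i}$ with $i,l\in\{0,1\}$. We claim that if $|F|\le(G+\delta)W\omega_+$, then $L_0r=F$ has a unique bounded solution, and $|r|\le CW$.

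For a bounded homogeneous solution, $|r|$ is convex. It is therefore constant, and so zero. This gives uniqueness.

Choose a smooth $\tilde W\asymp W$ that is constant on $[-C_1\delta,\infty)$ and satisfies $|\tilde W''|\le C\tilde W/\min(1,|x|)^2$, with $C$ independent of $C_1$. By (A1), a large $C_1$ gives $-L_0\tilde W\ge G\tilde W/2$.

Let $\chi\in C^1$ vanish on $(-\infty,-2\delta]$, be quadratic on $[-2\delta,-\delta]$, and satisfy $\frac s2\chi''=-\delta\omega_+$ on $[-\delta,\infty)$ with $\chi'(\infty)=0$. Then $0\le\chi\le C$, and $\frac s2\chi''\le2\delta$ on $[-2\delta,-\delta]$. For large $C_2$,
$$-L_0\big(C_2\tilde W+\tilde W(0)\chi\big)\ge c\,(G+\delta)W\omega_+ .$$
Solving on growing intervals with zero boundary values and applying the maximum principle proves the claim.

*Step 2 ($\|L_0^{-1}F\|\le C\|F\|_*$).* Take $\mu=1$. For $F_2$, Step 1 gives $|r|\le C\varepsilon(G+\delta)^{-1/2}\omega_-\le C\delta$. The equation then gives $|r''|\le C\sqrt{G+\delta}\,\omega/\varepsilon$. Interpolating on intervals of length $\varepsilon/\sqrt{G+\delta}$ gives $|r'|\le C\omega$ on $(-\infty,0]$.

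For $F_1$, Step 1 gives $|r|\le C\delta$. Applied again to $L_0r'=F_1'+G'r$, it gives $|r'|\le C\omega_-$. Hence $|r'''|\le C\omega_-/s$, and interpolation gives $|r''|\le C\omega_-/\varepsilon$.

In both cases, on $[0,\infty)$ the bounds follow from $r''=2F/s$ and $r'(\infty)=0$.

*Step 3 (the nonlocal term).* Write $L=L_0-Q$, where $Qr=G(\pi_0*r')$. Then
$$|Qr|\le C\varepsilon G\omega\|r\|,\qquad\|Qr\|_*\le\sup\frac{\sqrt G\,|\pi_0*r'|}{\varepsilon\omega}. \tag{16}$$
Suppose $r=r_0+r_1$ with $r_1=\lambda L_0^{-1}Qr$ and $\lambda\in[0,1]$. Step 1 gives $|r_1|\le C\varepsilon\omega_-\|r\|$.

Fix $\alpha_0>0$ and a point $x_0$ with $\alpha:=G(x_0)\ge\alpha_0$. With $\bar r_1=(1-\lambda)r_1+\lambda\kappa_0*r_1$,
$$\tfrac s2r_1''-\alpha\bar r_1=\lambda Qr_0+(G-\alpha)\bar r_1 .$$
The left side has symbol $-[w/2+\alpha(1-\lambda+\lambda\hat\kappa_0)]$. As a function of $\varepsilon k$, this is bounded away from zero in a strip depending only on $\alpha_0$. Its reciprocal differs from $-(w/2+1)^{-1}$ by $O(|w|^{-2})$ at infinity. So its Green function $\Gamma$ satisfies $|\Gamma'(x)|\le C\varepsilon^{-2}e^{-c|x|/\varepsilon}$, with constants depending on $\alpha_0$. Since $G$ is Lipschitz,
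$$|r'(x_0)|\le C(\alpha_0)\big(\|r_0\|+\varepsilon\|r\|\big)\,\omega(x_0).$$

Use this in (16) where $G\ge2\alpha_0$. There the set $\{G<\alpha_0\}$ contributes an exponentially small amount to the convolution. Elsewhere use $\sqrt G\le\sqrt{2\alpha_0}$. Step 2 then gives
$$\|r\|\le C\sqrt{\alpha_0}\,\|r\|+C(\alpha_0)\big(\|r_0\|+\varepsilon\|r\|\big).$$
Choose $\alpha_0$ small and then $s$ small. We obtain $\|r\|\le C\|(\mathrm{Id}-\lambda L_0^{-1}Q)r\|$, uniformly in $\lambda$. By the method of continuity, $\mathrm{Id}-L_0^{-1}Q$ is invertible on $X$ with this bound. □

### B.7 THEOREM 1, PART (i)

*Step 1 (parametrisation).* Let $\zeta(x)$ equal $x$ below $-2\delta$, equal $-\delta-x^2/(4\delta)$ on $[-2\delta,0]$, and equal $-\delta$ above $0$. Put $\tilde h=h\circ\zeta$. For $\|r\|\le N$, let $q$ be the density with hazard $h_q=\tilde he^r$. Its score is
$$g=(\log\tilde h)'+r'-h_q .$$
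This $q$ is regular, with $|g'|\le C\omega/\varepsilon$ and $\theta=h(0)+O(\delta)$. From here on, implied constants may depend on $N$, but $C_0$ does not.

Each $K_a^g$ has a positive continuous density and negative mean drift at infinity. Foster's criterion gives a unique invariant law $\nu_a$. These laws are uniformly tight by (8), so uniqueness makes them continuous in $a$ and under uniform convergence of $g$.

*Step 2 (the remainder).* Subtract the left side of (12) from the right and divide by $S_q$. Write the result as $Lr-F(r)$. There are three contributions.

(a) *The term $\Sigma/q$.* First,
$$\tfrac s2g'=\tfrac s2r''+\tfrac s2(\log\tilde h)''+O(s\omega),\qquad s|(\log\tilde h)''|\le C_0\delta^2\omega .$$
The terms containing $M$ and $\pi_1$ are $O(\varepsilon\delta\omega)$. Next, $G(g-v-r')=O(\delta\omega)$, and
$$f_1(y)/q(x)=G(x)+O\big((\delta+|x-y|)e^{C|x-y|}\big).$$
So $\pi_0*(f_1(g-v))/q=Qr+O(\varepsilon\delta\omega)$. Altogether $\Sigma/q=\frac s2r''-Qr$, up to a term of type $F_2$ with $\mu\le C_0+O(\varepsilon/\delta)$. In particular $\Sigma=O(\varepsilon q\omega)$.

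(b) *The integral.* Its integrand is $O(\bar\varepsilon S_q\omega)$. After division by $S_q$, the integral is $O(\bar\varepsilon(G+\varepsilon)\omega_+)$ and has derivative $O(\bar\varepsilon\omega)$. This is of type $F_1$ with $\mu=O(\bar\varepsilon/\delta)$.

(c) *The left side.* Put $\rho=\log(h_q/h)$. On $(-\infty,0]$ we have $\rho=O(\delta)$, $\rho'=O(\omega)$, $S/S_q=1+O(\delta)$ and $(S/S_q)'=O(\delta\omega)$. Hence
$$G\,\frac S{S_q}\,(1-e^{-\rho})=Gr+G\log(\tilde h/h)+F_1,$$
with $\mu=O(\delta)$ for $F_1$. The middle term is supported in $[-2\delta,0]$ and bounded by $C_0\delta^2\omega$.

Therefore $\|F(r)\|_*\le2C_0+o(1)$ on the ball $\|r\|\le N$.

*Step 3 (the fixed point).* Choose $N$ large and then $s$ small. By Lemma 4, the map $r\mapsto L^{-1}F(r)$ sends the ball into itself. The ball is convex, and it is compact for uniform convergence of $r$ and $r'$.

Under that convergence $g$ and the $\nu_a$ converge, and $\sigma$ converges weak-$*$. So $F(r)$ converges in distributions. Compactness and the uniqueness in Lemma 4 then make the map continuous.

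Schauder's theorem gives $r$ with $Lr=F(r)$, which is (12). By Lemma 3, $q=\varphi*p[g]$. Thus $p[g]$ is a fixed point, and its score is bounded independently of $s$. □

### B.8 THEOREMS 2 AND 3

*Proof of Theorem 2.* Let $Z'=Y+sg(Y)+\sqrt s\,\xi'$, so that $\mathbb E|Z'-Y|^2=sd+s^2I(q)$. Comparison with $\varphi_s$ gives
$$\operatorname{Ent}(Y\mid Z')\le\operatorname{Ent}(Y-Z')\le\operatorname{Ent}(\varphi_s)+\tfrac s2I(q).$$
The chain rule then gives
$$\operatorname{Ent}(Z')=\operatorname{Ent}(q)+\operatorname{Ent}(\varphi_s)-\operatorname{Ent}(Y\mid Z')\ge\operatorname{Ent}(q)-\tfrac s2I(q).$$

On the other hand, $\operatorname{Ent}(Z\mid Y)=\operatorname{Ent}(p)+\operatorname{Ent}(\varphi_s)-\operatorname{Ent}(q)$, and
$$\mathbb E|Z-Y-sg(Y)|^2=sd-s^2I(q). \tag{17}$$
Hence $D_s(p)=\operatorname{Ent}(q)-\operatorname{Ent}(p)-\frac s2I(q)$. This proves the first inequality.

For $p_t=\varphi_t*p$, the classical identities $\frac d{dt}\operatorname{Ent}(p_t)=\frac12I(p_t)$ and $\frac d{dt}I(p_t)=-I_2(p_t)$ (see Villani, 2000) give the integral formula.

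For a Gaussian-smoothed density $u=e^\ell$, integration by parts gives
$$\int u|\nabla\ell|^4=-\int u\big(|\nabla\ell|^2\Delta\ell+2\nabla\ell\cdot\nabla^2\ell\,\nabla\ell\big).$$
By Cauchy–Schwarz,
$$\int u|\nabla\ell|^4\le(\sqrt d+2)^2I_2(u). \tag{18}$$
Thus $I_2(u)$ is comparable to $\int(|\nabla^2u|^2/u+|\nabla u|^4/u^3)$. This functional is convex and translation invariant, so it decreases under convolution. Hence $I_2(p_t)\ge c_dI_2(q)$ for $t\le s$, which gives the last inequality.

Now let $d=1$. Apply $\partial_y+\partial_z$ to the joint log-density of $(Y,Z')$. This shows that the score of $Z'$ is $\mathbb E[g(Y)+\sqrt s\,g'(Y)\xi'\mid Z']$. So $I(\mathsf T_sp)\le I(q)+sI_2(q)$.

Cheng & Geng (2015) prove that $t\mapsto I(p_t)$ is convex in dimension one. The bound just obtained is the value at $t=0$ of its tangent at $t=s$. It is therefore at most $\lim_{t\downarrow0}I(p_t)\le I(p)$. □

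*Proof of Theorem 3. Step 1 (a priori bound).* Let $p_n=\mathsf T_s^np$, with second moment $m_n$, and let $q_n=\varphi_s*p_n$. Put $\Lambda_n=s^2\sum_{k<n}I_2(q_k)$.

By (17), $m_{k+1}=m_k+s^2I(q_k)$. Also $I(q)=-\int q\,\Delta\log q\le\sqrt{d\,I_2(q)}$. Theorem 2 and the bound $\operatorname{Ent}(p_n)\le C+m_n$ give
$$c_d\Lambda_n\le C+m_n\le C+m_0+\sqrt{d\,ns^2\Lambda_n}.$$
So $\Lambda_n$ and $m_n$ are bounded whenever $ns^2$ is bounded. By (18), $\sqrt{u_s}$ is bounded in $L^2(0,T;H^2)$.

*Step 2 (consistency).* The law $q_{k+1}$ is that of $Y_s$ in Lemma 1 with $q=q_k$. Since $sI(q_k)\le d$, we have $\mathbb E|Y_t-Y|^2\le3ds$. So (4) gives
$$\int\psi\,(q_{k+1}-q_k)=-\frac{s^2}2\int q_k\nabla^2\log q_k:\nabla^2\psi+O\big(s^{5/2}\|\nabla^3\psi\|_\infty I_2(q_k)^{1/2}\big). \tag{19}$$
The errors sum to $O(\sqrt s)$ over a bounded time interval.

*Step 3 (compactness).* By (19), the increments of $\int\psi\,u_s(t)$ are at most $C_\psi(|t-t'|+s^2)^{1/2}$. The moment bound and Arzelà–Ascoli give a subsequence that converges weakly at every time. Its limit is a continuous curve $u$ with $u(0)=p$.

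For fixed $\rho>0$, Scheffé's lemma gives $\varphi_\rho*u_s\to\varphi_\rho*u$ in $L^1([0,T]\times\mathbb R^d)$. Moreover $\|u_s-\varphi_\rho*u_s\|_{L^1_x}\le C\sqrt{\rho\,I(u_s)}$, whose time integral is $O(\sqrt\rho)$. So $u_s\to u$ in $L^1$.

It follows that $\sqrt{u_s}\to\sqrt u$ strongly in $L^2_tL^2_x$ and weakly in $L^2_tH^2_x$. By interpolation, the convergence is strong in $L^2_tH^1_x$. Both $\sqrt{u_s}\,\nabla^2\sqrt{u_s}$ and $\nabla\sqrt{u_s}\otimes\nabla\sqrt{u_s}$ therefore pass to the limit. Summing (19) gives the equation. □
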